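# On-Policy Imitation Learning from a Converging Supervisor in log log(1/ε) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy imitation learning is usually run for a handful of rounds, with a nonconvex learner and an imperfect supervisor. Its guarantees under general dynamics require either a no-regret learner and polynomially many rounds, or one round per time step. We determine the accuracy that $k$ rounds can achieve in continuous control, for every rate of supervisor convergence, up to logarithmic factors and powers of $k$. Suppose that the horizon is $T$, the action dimension is $m$, and the supervisor and the regression routine have root-mean-square error $\varepsilon$. The optimal mean distance between the actions of the learner and the converged supervisor, on the learner's own trajectories, is then $(\sqrt{mT}\,\varepsilon)^{1-1/(2^{k+1}-1)}$. About $\log\log(1/\varepsilon)$ rounds are therefore necessary and sufficient for an error nearly linear in $\varepsilon$. The upper bound lets the supervisor take control during training. It holds for any batch regression routine and any dynamics, without convexity, smoothness or stability. The lower bound holds for all algorithms with subexponentially many episodes, even when the converged supervisor is linear.

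**Keywords:** Imitation Learning, Continuous Control, Round Complexity

## 1 Introduction

A robot that imitates a supervisor makes small errors, and these errors lead to states missing from its training data. On-policy methods such as DAgger [2] respond by alternating between deploying the learner, labeling the states it visits, and retraining. Every round occupies the robot, the supervisor and the training pipeline, so few rounds are run. Often few are enough: a recent manipulation study uses three and obtains most of its gain from the first [20]. The supervisor may also still be learning. Balakrishna et al. [1] formalized this as imitation from a *converging supervisor*. They proved sublinear regret for strongly convex losses, with an additional stability condition for dynamic regret, and observed that neural network learners also succeed. They asked for specific convergence guarantees, for other notions of supervisor convergence, and for the trade-off between the quality and the quantity of supervision.

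This paper addresses these questions with quantity measured in rounds. The supervisor need only converge in mean square, the learner need only solve i.i.d. regression problems, and the dynamics are arbitrary. For every nonincreasing sequence of errors, a one-line recursion gives the best achievable loss of the final policy on its own trajectory distribution. When all errors equal $\varepsilon$ and $\eta=\sqrt{mT}\,\varepsilon<1$, the rates are as follows, up to logarithmic factors and powers of $k$.

| Rounds | 1 | 2 | 3 | $k$ |
|---|---|---|---|---|
| Mean action error | $\eta^{2/3}$ | $\eta^{6/7}$ | $\eta^{14/15}$ | $\eta^{1-1/(2^{k+1}-1)}$ |
| Mean squared action error | $\eta$ | $\eta^{4/3}$ | $\eta^{3/2}$ | $\eta^{2k/(k+1)}$ |

The first row controls the loss in return when the converged supervisor has a Lipschitz action-value function. The second row is the loss studied in [1].

The main contributions are an algorithm attaining these rates and a matching lower bound. The algorithm trains a sequence of models that act with increasing amounts of noise. It moves to a noisier model only when data from a later round indicate that the current model has gone wrong. The lower bound rests on the fact that the converged supervisor can enter regions which a slightly imperfect supervisor never enters. Such regions can be nested so that each round uncovers only one.

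## 2 Related Work

DAgger [2] reduces imitation to no-regret online learning. For strongly convex losses, its excess loss after $k$ rounds is $\tilde O(1/k)$. Last-iterate and dynamic regret analyses add conditions on how the trajectory distribution depends on the policy [4, 5], and [1] extends the regret analysis to converging supervisors. Forward training [3] needs only batch learning and avoids our factor $mT$, but uses $T$ rounds. We study the regime of far fewer rounds than time steps.

Foster et al. [7] showed that log-loss behavior cloning can match interactive methods in the realizable setting. Small regression error with continuous actions gives no such protection. Simchowitz et al. [9] proved that it can compound exponentially when the learner sees only demonstrations. For smooth systems with a stabilizing supervisor, this can be repaired by derivative labels [11] or by injecting noise into the demonstrations [10]. Our results concern general dynamics, including discontinuous ones, and show that there a single round is polynomially suboptimal however it is collected. Other recent work studies the value of interaction under label noise [15], value-based representations [16] and misspecification [17]. To our knowledge, the optimal trade-off between rounds and accuracy was not known.

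Several ingredients come from earlier work. Noise injection is the idea behind DART [6]. Smoothing and change-of-measure arguments appear in [7, 8], and we do not claim the one-round upper bound as new. SafeDAgger [12] and EnsembleDAgger [13] use learned switching rules to hand control to the supervisor, whereas our rule hands control to another learned model. Takeover at a random time is used in AggreVaTe [14]. Doubly logarithmic round counts also arise, for a different reason, in batched bandits [18].

## 3 Framework and Preliminaries

### 3.1 On-Policy Imitation Learning in Rounds

We consider an unknown Markov decision process (MDP) with horizon $T$ and state space $\mathcal S$. The action space $\mathcal A\subset\mathbb R^m$ is compact and convex, scaled to have diameter at most $1$. Policies may be randomized and may depend on the history. For a policy $\beta$ and a function $g:\mathcal S\to\mathbb R^m$, write
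$$\|g\|_\beta^2=\mathbb E_\beta\Big[\frac1T\sum_{t=1}^T\|g(s_t)\|^2\Big].$$

**Definition 3.1. Supervisor:** The supervisor in round $i$ is a map $\psi_i:\mathcal S\to\mathcal A$, which may depend on the data from earlier rounds. The target is the converged supervisor $\psi_\infty:\mathcal S\to\mathcal A$.

**Definition 3.2. Learner:** In each round $i\le k$, the learning algorithm uses the data from earlier rounds to choose a batch of controllers. Each controller runs for one independent episode and sees $s_t$ and $\psi_i(s_t)$ before choosing $a_t$. Rewards are not observed. After $k$ rounds, the algorithm outputs a policy $\hat\pi$ that runs without the supervisor.

A controller may thus execute the supervisor's action, as in DAgger's mixed rollouts. Proposition 4.1 shows that fast convergence requires this ability.

**Definition 3.3. Losses:** For $p\in[1,2]$, the on-policy loss of $\pi$ is
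$$L_p(\pi)=\mathbb E_\pi\Big[\frac1T\sum_{t=1}^T\|a_t-\psi_\infty(s_t)\|^p\Big].$$

Let $J$ denote expected return, and let $V_t,Q_t$ be the value functions of $\psi_\infty$. If $V_t(s)-Q_t(s,a)\le\mu\|a-\psi_\infty(s)\|^p$ for all $t,s,a$, the performance difference lemma [19] gives
$$J(\psi_\infty)-J(\pi)=\mathbb E_\pi\sum_{t=1}^T\big[V_t(s_t)-Q_t(s_t,a_t)\big]\le\mu T L_p(\pi).\tag{1}$$

### 3.2 Converging Supervisors

Fix known numbers $\varepsilon_1\ge\dots\ge\varepsilon_k>0$.

**Assumption 3.1. Convergence in mean square:** Almost surely, $\|\psi_i-\psi_\infty\|_\beta\le\varepsilon_i$ for every $i\le k$ and every policy $\beta$.

The uniform convergence assumed in [1] implies this condition. Mean-square convergence also permits large mistakes on rare states.

**Assumption 3.2. Batch regression:** There are a routine Fit and a sample size $n$ with the following property. Fix a round $i$, its supervisor $\psi_i$, and a policy $\beta$. Given $n$ independent pairs $(s,\psi_i(s))$, where $s$ is the state at a uniformly random time of a $\beta$-episode, Fit returns $h:\mathcal S\to\mathcal A$ with $\mathbb E\|h-\psi_i\|_\beta^2\le\varepsilon_i^2$.

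Nothing is assumed about $h$ away from its training distribution. Approximation, estimation and optimization errors all count toward $\varepsilon_i$. The following standard bound gives an example.

**Lemma 3.1.** *Suppose $\|\psi_i-\psi_\infty\|_\beta\le f_i$ for all $\beta$, with $f_i$ nonincreasing. Let $\Pi$ be a finite class of maps $\mathcal S\to\mathcal A$ with a member uniformly within $\zeta$ of $\psi_\infty$. With least squares over $\Pi$, both assumptions hold for $\varepsilon_i^2=2(f_i+\zeta)^2+2\ln|\Pi|/n$.*

For instance, suppose $\psi_\infty$ lies in a $d$-parameter class that is $G$-Lipschitz in its parameter over a ball of radius $R$. A net then gives $\ln|\Pi|\le d\ln(1+2GR/\zeta)$. Convexity plays no role.

## 4 Round Complexity Analysis

Both bounds are stated in terms of one quantity. All proofs are in the supplementary material.

**Definition 4.1. Rate:** Let $\Delta_j=mT\varepsilon_j^2$. For $\lambda\in(0,1]$, define
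$$q_1=1,\qquad q_{j+1}=\min\big\{q_j,\ \Delta_j\,(q_j/\lambda)^{2/p}\big\}\quad(1\le j\le k).$$
The rate $\lambda_k$ is the unique $\lambda\in(0,1]$ for which $q_{k+1}=\lambda$.

The rate is well defined because $q_{k+1}$ takes values in $(0,1]$ and is continuous and nonincreasing in $\lambda$. From now on we evaluate $q_j$ at $\lambda=\lambda_k$ and put $u_j=(\lambda_k/q_j)^{1/p}$. Then
$$u_1\le\dots\le u_{k+1}=1,\qquad q_ju_j^p=\lambda_k,\qquad q_{j+1}=\min\{q_j,\Delta_j/u_j^2\}.\tag{2}$$
Informally, $q_j$ is the fraction of episodes still unresolved before round $j$. The learner can afford action noise of size $u_j$ on these episodes, and that noise leaves a fraction $\Delta_j/u_j^2$ unresolved.

### 4.1 Upper Bound

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, in every MDP and for every $p\in[1,2]$, the algorithm of Section 5 outputs a policy with*
$$\mathbb E\,L_p(\hat\pi)\le132\,k\,\lambda_k.$$
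*It uses at most $k$ rounds, $O\big(T(n+\ln(k/\lambda_k))\big)$ episodes per round, and $2k-1$ calls to Fit.*

The guarantee concerns the final policy on its own distribution. By (1), it also bounds the loss in return.

### 4.2 Lower Bound

**Theorem 4.2.** *Let $p\in[1,2]$, $N\ge1$ and $\Lambda=\ln(4(N+k))$. Suppose $m\ge2$, $T\ge k+1$ and $mT\ge1200(k+1)\Lambda$. For every sequence $\varepsilon_1\ge\dots\ge\varepsilon_k>0$ and every $k$-round algorithm using at most $N$ episodes, there is an instance on which*
$$\mathbb E\,L_p(\hat\pi)\ge\frac{10^{-6}\,\lambda_k}{(k+1)\Lambda^{p/2}}.$$
*The instance satisfies Assumptions 3.1 and 3.2 with $n=\lceil T/\varepsilon_k^2\rceil$. Its converged supervisor is optimal and is linear in known features, and (1) is an equality with $\mu=1$.*

The number of episodes enters only through its logarithm, so larger batches cannot replace rounds. The same exponents apply when the supervisor is fixed and exact and all error comes from regression.

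**Corollary 4.1.** *In the setting of Theorem 4.2, let every $\varepsilon_i$ equal $\varepsilon$. There is an instance satisfying both assumptions, with $\psi_i=\psi_\infty$ for all $i$, on which*
$$\mathbb E\,L_p(\hat\pi)\ge\frac{10^{-6}\,\lambda_k}{2(k+1)(k\Lambda)^{p/2}}-\varepsilon^p.$$

If the supervisor can only label episodes after they end, as in the experiments of [1], the worst-case loss decays no faster than $1/k$.

**Proposition 4.1.** *Suppose labels are revealed only at the end of each round, and $\lfloor T/(k+1)\rfloor\ge8\ln(2N+2)$. For every $k$-round algorithm using at most $N$ episodes, there is an instance with a fixed, exact, linear supervisor on which $\mathbb E\,L_p(\hat\pi)\ge1/(64(k+1))$.*

### 4.3 Supervision Quality and Quantity

**Corollary 4.2.** *Let every $\varepsilon_i$ equal $\varepsilon$, let $\Delta=mT\varepsilon^2\le1/4$, and put $\kappa=\log_2(1/\Delta)$. Then*
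$$\lambda_k=\Delta^{(2^k-1)/(2^{k+1}-1)}\quad(p=1),\qquad\lambda_k=\Delta^{k/(k+1)}\quad(p=2).$$
*Hence $\mathbb E L_p(\hat\pi)=O(k\Delta^{p/2})$ is achieved with $k=\lceil\log_2\kappa\rceil$ for $p=1$, and with $k=\lceil\kappa\rceil$ for $p=2$.*

*Conversely, suppose Theorem 4.2 applies and $N\le\Delta^{-O(1)}$. Guaranteeing loss $\kappa^{O(1)}\Delta^{p/2}$ requires $k\ge(1-o(1))\log_2\kappa$ for $p=1$, and $k=\Omega(\kappa/\log\kappa)$ for $p=2$, as $\kappa\to\infty$.*

For the squared loss, the rate has a closed form for every convergence profile.

**Corollary 4.3.** *For $p=2$,*
$$\lambda_k=\min_{0\le r\le k}\ (\Delta_{k-r+1}\cdots\Delta_k)^{1/(r+1)}.$$
*In particular, if $\Delta_j=c^j$ with $0<c<1$, then $\lambda_k=c^{\,k-\sqrt{2k}+O(1)}$.*

In the range of Theorem 4.2, an optimal learner therefore trails a geometrically converging supervisor by about $\sqrt{2k}$ rounds.

## 5 Noise Ladders for Continuous Control

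The algorithm skips the initial rounds for which $q_{j+1}=1$ and renumbers the rest. If none remain, then $\lambda_k=1$ and any policy satisfies Theorem 4.1. Since $\Delta_j/u_j^2$ is nonincreasing, (2) gives $q_{j+1}=\Delta_j/u_j^2$ in every remaining round. Set $\sigma_j=u_j/\sqrt m$, so that
$$T\varepsilon_j^2/\sigma_j^2=q_{j+1}.\tag{3}$$

The algorithm fits *actors* $h_1,\dots,h_k$ and *monitors* $w_1,\dots,w_{k-1}$. All are regression models of the supervisor's action.

The *ladder policy* $\pi_j$ keeps a level $\ell$, equal to $1$ at the start of an episode. At state $s$ it does the following.

1. While $\ell<j$ and $\|h_\ell(s)-w_\ell(s)\|>2\sigma_\ell$, increase $\ell$ by one.
2. Play the Euclidean projection onto $\mathcal A$ of $h_\ell(s)+\sigma_\ell\xi$, with a fresh $\xi\sim\mathcal N(0,I_m)$.

The *assisted policy* $\beta_j$ is the same, except that it uses $\psi_j$ in place of $h_j$ at level $j$. Training proceeds as follows.

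- In round $1$, fit $h_1$ on episodes of $\beta_1$.
- In round $j\ge2$, fit $w_{j-1}$ on episodes of $\pi_{j-1}$ and fit $h_j$ on episodes of $\beta_j$. Both use labels from $\psi_j$.
- Output $\hat\pi=\pi_k$.

The policy $\beta_j$ depends on $w_{j-1}$, which is unknown when round $j$ starts. We obtain its episodes by rejection sampling. Collect
$$M=\big\lceil(T+1)\big(2n+8\ln(k/\lambda_k)\big)\big\rceil$$
episodes. In each, draw $\tau$ uniformly from $\{1,\dots,T+1\}$, follow $\pi_{j-1}$ before time $\tau$, and play the projection of $\psi_j(s)+\sigma_j\xi$ from time $\tau$ on. Once $w_{j-1}$ is fitted, replay the level updates of $\beta_j$ along the recorded states. Accept the episode if level $j$ is first reached at time $\tau$, where "never" counts as $T+1$. Fit $h_j$ on the first $n$ accepted episodes, or choose it arbitrarily if there are fewer.

The final policy evaluates at most two models per step, plus two at each of at most $k-1$ level changes per episode. Its only memory is the current level.

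## 6 Conclusion

We have characterized how the on-policy loss depends on the number of rounds and on the errors of a converging supervisor. The characterization requires no convexity and no regularity of the dynamics. It shows that doubly logarithmically many rounds suffice for nearly linear error, and that fewer do not.

The upper and lower bounds differ by a factor $O(k^2\Lambda^{p/2})$. As in [1], convergence of the supervisor is assumed. The hard instances have discontinuous dynamics and errors concentrated on rare states, and smooth stabilized systems can be easier [10]. The round complexity of stabilized systems that are Lipschitz but not smooth remains open, and we have not evaluated the algorithm experimentally.

---

# Supplementary Material

Throughout, $\lambda=\lambda_k$.

## A Upper Bound

### A.1 Proof of Lemma 3.1

Let $\mathcal L(h)=\|h-\psi_i\|_\beta^2$, let $\hat{\mathcal L}$ be its empirical version, and put $c=1-1/e$. A random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le1-c\,\mathbb EZ\le e^{-c\mathbb EZ}$. Hence $\mathbb E\exp\big(n(c\mathcal L(h)-\hat{\mathcal L}(h))\big)\le1$ for each $h$. Summing over $\Pi$ and applying Jensen's inequality gives
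$$\mathbb E\max_{h\in\Pi}\big(c\mathcal L(h)-\hat{\mathcal L}(h)\big)\le\ln|\Pi|/n.$$
The least squares solution $\hat h$ has $\mathbb E\hat{\mathcal L}(\hat h)\le\min_h\mathcal L(h)\le(f_i+\zeta)^2$. Since $c>1/2$, the claim follows. ∎

### A.2 Sampling from the Assisted Policy

**Lemma A.1.** *Conditionally on the earlier rounds and on $w_{j-1}$, each episode in the rejection step is accepted independently with probability $1/(T+1)$. An accepted episode has the law of a $\beta_j$-episode.*

*Proof.* Let $\tau^*\in\{1,\dots,T+1\}$ be the first time at which the level updates reach $j$. For $t\le T$, the event $\{\tau^*=t\}$ depends only on $s_1,\dots,s_t$. On this event, $\beta_j$ follows $\pi_{j-1}$ before time $t$ and the noisy supervisor from time $t$ on. On $\{\tau^*=T+1\}$ it follows $\pi_{j-1}$ throughout. Thus, for every set $C$ of trajectories and every $t\le T+1$,
$$\Pr(C,\ \tau=t,\ \text{accept})=\frac{1}{T+1}\Pr\nolimits_{\beta_j}(C,\ \tau^*=t).$$
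Sum over $t$. ∎

By a Chernoff bound, fewer than $n$ episodes are accepted with probability at most $\exp(-M/(8(T+1)))\le\lambda/k$. We may therefore analyze an idealized algorithm that keeps sampling until it has $n$ accepted episodes. Since $L_p\le1$, this changes the expected loss by at most $\lambda$.

For the idealized algorithm, Assumption 3.2 gives
$$\mathbb E\|h_j-\psi_j\|_{\beta_j}^2\le\varepsilon_j^2\quad(j\le k),\qquad\mathbb E\|w_j-\psi_{j+1}\|_{\pi_j}^2\le\varepsilon_j^2\quad(j<k).\tag{4}$$
For the analysis only, define $w_k=\psi_k$. Assumption 3.1 and the triangle inequality then give, for all $j\le k$,
$$\mathbb E\|w_j-\psi_\infty\|_{\pi_j}^2\le4\varepsilon_j^2,\qquad\mathbb E\|w_j-\psi_j\|_{\pi_j}^2\le9\varepsilon_j^2.\tag{5}$$

### A.3 Proof of Theorem 4.1

The level of a step means the level after the update at that step. Probabilities with a policy subscript are conditional on training, and the outer expectation is over training.

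**Step 1: an actor rarely errs on its own trajectories.** Let $\mathcal B_j$ be the event that $\|h_j(s_t)-\psi_j(s_t)\|>\sigma_j$ at some step of level $j$. Put
$$X_j=T\|h_j-\psi_j\|_{\beta_j}^2/\sigma_j^2.$$
By (3) and (4), $\mathbb EX_j\le q_{j+1}$.

Let $\mathsf P$ and $\mathsf Q$ be the trajectory laws of $\beta_j$ and $\pi_j$, with actions recorded before projection. Markov's inequality gives $\mathsf P(\mathcal B_j)\le X_j$. The two policies differ only at level $j$, where they sample Gaussians with covariance $\sigma_j^2I_m$ and means $\psi_j(s)$ and $h_j(s)$. The chain rule gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le X_j/2$.

Their densities satisfy $\mathsf q\le2\mathsf p+2(\sqrt{\mathsf q}-\sqrt{\mathsf p})^2$, and $\int(\sqrt{\mathsf q}-\sqrt{\mathsf p})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$. Hence $\mathsf Q(\mathcal B_j)\le3X_j$, and
$$\mathbb E\Pr\nolimits_{\pi_j}(\mathcal B_j)\le3q_{j+1}.\tag{6}$$

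**Step 2: high levels are rarely reached.** Let $R_j$ be the probability that $\pi_k$ reaches level $j$ or higher. Run $\pi_k$ and $\pi_j$ with the same randomness. They agree up to and including the state at which $\pi_k$ moves above level $j$.

For $j<k$, such a move requires $\|h_j-w_j\|>2\sigma_j$ at a level-$j$ step of $\pi_j$. Then either $\mathcal B_j$ occurs, or $\|w_j-\psi_j\|>\sigma_j$ at some step. By (3), (5), (6) and Markov's inequality, $\mathbb ER_{j+1}\le3q_{j+1}+9q_{j+1}$. Since $R_1=q_1=1$,
$$\mathbb ER_j\le12q_j\qquad(j\le k).\tag{7}$$

**Step 3: each level contributes $O(\lambda)$.** Call a level-$j$ step of $\pi_k$ *ordinary* if $\|h_j(s_t)-w_j(s_t)\|\le2\sigma_j$. Every step below level $k$ is ordinary. A step that is not ordinary implies $\mathcal B_k$, so by (6) all such steps contribute at most $3q_{k+1}=3\lambda$ to the expected loss.

Whether a step is ordinary is determined before its noise is drawn. Projection does not increase the distance to $\psi_\infty(s_t)\in\mathcal A$. At an ordinary level-$j$ step, using $m\sigma_j^2=u_j^2$, we therefore have
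$$\mathbb E_\xi\|a_t-\psi_\infty(s_t)\|^2\le u_j^2+\|h_j(s_t)-\psi_\infty(s_t)\|^2\le9u_j^2+2\|w_j(s_t)-\psi_\infty(s_t)\|^2.$$
The inequality $x^p\le u^p+u^{p-2}x^2$ holds for $x\ge0$, $u>0$ and $p\in[1,2]$. It gives
$$\mathbb E_\xi\|a_t-\psi_\infty(s_t)\|^p\le10u_j^p+2u_j^{p-2}\|w_j(s_t)-\psi_\infty(s_t)\|^2.$$

Under the coupling of Step 2, every level-$j$ step of $\pi_k$ is also a step of $\pi_j$. By (5) and (7), the ordinary level-$j$ steps contribute at most
$$120\,q_ju_j^p+8\varepsilon_j^2u_j^{p-2}\le128\lambda,$$
where we used $\varepsilon_j^2\le\Delta_j=q_{j+1}u_j^2\le q_ju_j^2$.

Summing over levels and adding the $\lambda$ from Section A.2 gives $\mathbb EL_p(\hat\pi)\le(128k+4)\lambda\le132k\lambda$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 4.2

We draw an instance at random and bound the average loss.

**Parameters.** Put $m'=\lfloor m/2\rfloor\ge m/3$, $b=\lfloor T/(k+1)\rfloor\ge T/(2(k+1))$, and $D=m'b$. The hypotheses give $D\ge200\Lambda$. Define
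$$\gamma=\sqrt{200\Lambda/D}\le1,\qquad\rho_j=\frac{u_j}{50\sqrt\Lambda}\le\frac1{50},\qquad\phi_j=\gamma\rho_j.$$

Let $\mathcal A$ be the ball of radius $1/2$ about the origin, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\theta\in\mathbb T^{m'}$, define the action
$$v(\theta)=\frac1{2\sqrt{m'}}(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_{m'},\sin\theta_{m'}),$$
padded with a zero if $m$ is odd. The *angles* of an arbitrary action are the arguments of its $m'$ coordinate pairs, with $\arg0=0$.

Let $\rho\le1/50$, and suppose a fraction $x$ of the angles of $a$ differ from those in $\theta$ by more than $\rho/2$. Each such coordinate pair is at distance at least $\sin(\rho/2)/(2\sqrt{m'})\ge\rho/(6\sqrt{m'})$ from the corresponding pair of $v(\theta)$. Hence
$$\|a-v(\theta)\|^p\ge x^{p/2}(\rho/6)^p\ge x(\rho/6)^p.\tag{8}$$

**The instance.** Split the first $(k+1)b$ steps into $k+1$ blocks of length $b$. A state consists of the time, the past actions, a tag, and a flag that is either *live* or *dead*. The tag is drawn uniformly from a finite set at the start of the episode and never changes. Episodes start live, dead episodes stay dead, and any steps after the last block are dead. Below, $o(1)$ denotes a term that vanishes as the number of tags grows with all other parameters fixed.

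The hidden parameters are independent and uniformly distributed:

- for each block $j\le k+1$, a vector $g_j\in\mathbb T^D$, with one part $g_{j,t}\in\mathbb T^{m'}$ for each step of the block;
- for each tag, a number $U\in[0,1]$ and sign vectors $z_1,\dots,z_k\in\{\pm1\}^D$.

A tag is *$j$-special* if $U\le q_{j+1}$.

The converged supervisor plays $v(g_{j,t})$ at live states in block $j$, and $0$ at dead states. It is linear in the features $\mathbf 1\{\text{live at time }t\}$. The supervisor $\psi_j$ agrees with $\psi_\infty$ except at live states in block $j$ with a $j$-special tag, where it plays $v(g_{j,t}+\phi_jz_{j,t})$. The reward is $-\|a-\psi_\infty(s)\|^p$. Thus $\psi_\infty$ is optimal and (1) is an equality with $\mu=1$.

Let $F_j:\mathbb T\to[-1,1]$ be the odd function with
$$F_j(x)=x/\rho_j\ \text{ on }[0,\rho_j],\qquad F_j(x)=\frac{\pi-x}{\pi-\rho_j}\ \text{ on }[\rho_j,\pi].$$
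At the end of block $j\le k$, let $\alpha\in\mathbb T^D$ collect the angles of the actions played in that block. A live episode *passes gate $j$*, and so stays live, exactly when its tag is $j$-special and
$$S_j:=\frac1D\sum_{l=1}^Dz_{j,l}\,F_j\big(\alpha_l-g_{j,l}-\tfrac12\phi_jz_{j,l}\big)\le-\frac\gamma8.$$
Here $l$ indexes the $D$ scalar coordinates of the block. Call the block *accurate* if $|\alpha_l-g_{j,l}|\le\rho_j/2$ for at least half of the indices $l$, with distance measured in $\mathbb T$.

The next lemma says that a controller relying on the imperfect labels fails the gate, while an accurate controller that has not seen them passes.

**Lemma B.1.** *Let $z_j$ be uniform on $\{\pm1\}^D$.*

*(a) If $z_j$ is independent of $(\alpha,\ g_j+\phi_jz_j)$, then $\Pr(S_j\le-\gamma/8)\le e^{-\Lambda}$.*

*(b) For fixed $\alpha$ and $g_j$ that make the block accurate, $\Pr(S_j>-\gamma/8)\le e^{-\Lambda}$.*

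*Proof.* Drop the index $j$, and let $G(x)=\frac12[F(x+\phi/2)-F(x-\phi/2)]$. All slopes of $F$ are at least $-1/3$, so $G\ge-\phi/6\ge-\gamma/100$ everywhere. Since $\phi\le\rho$, we have $G(x)=\gamma/2$ for $|x|\le\rho/2$.

For (a), condition on $\alpha$ and $g'=g+\phi z$. The $l$th summand is $z_lF(\alpha_l-g'_l+\phi z_l/2)$, whose mean is $G(\alpha_l-g_l')$. Hence $S$ has mean at least $-\gamma/100$.

For (b), the $l$th summand has mean $-G(\alpha_l-g_l)$. Hence $S$ has mean at most $-\gamma/4+\gamma/100$.

In each case the summands are independent and lie in $[-1,1]$, and the event requires a deviation of at least $\gamma/10$. Hoeffding's inequality bounds its probability by $\exp(-D\gamma^2/200)=e^{-\Lambda}$. ∎

**Step 1: the assumptions hold.** With probability $1-o(1)$, the fraction of $j$-special tags is at most $2q_{j+1}$ for every $j\le k$. Call such an instance *valid*. In a valid instance, every policy $\beta$ satisfies
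$$\|\psi_j-\psi_\infty\|_\beta^2\le2q_{j+1}\cdot\frac bT\cdot\frac{\phi_j^2}4=\frac{q_{j+1}u_j^2}{25\,m'T}\le\frac{\varepsilon_j^2}8,\tag{9}$$
because $q_{j+1}u_j^2\le\Delta_j$ by (2). This gives Assumption 3.1.

Let Fit predict $0$ at dead states. At live states of time $t$, let it predict the first label it received for such a state, or $0$ if there was none. Let $\nu_t$ be the probability that a sample is live and has time $t$. Then
$$\mathbb E\|h-\psi_\infty\|_\beta^2\le\|\psi_j-\psi_\infty\|_\beta^2+\frac14\sum_t\nu_t(1-\nu_t)^n\le\frac{\varepsilon_j^2}8+\frac T{4n}.$$
Together with (9), this gives $\mathbb E\|h-\psi_j\|_\beta^2\le\varepsilon_j^2/2+T/(2n)\le\varepsilon_j^2$, which is Assumption 3.2.

The next two steps use the original distribution over instances, without conditioning on validity.

**Step 2: each round uncovers one block.** Consider a modified training process in which every episode receives its own independent copy of $(U,z_1,\dots,z_k)$, and gate $j$ is forced shut during round $j$. In this process, the data from rounds before $j$ are independent of $g_j,\dots,g_{k+1}$. The output policy is independent of $g_{k+1}$.

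Fix an episode of round $j$. Condition on the earlier rounds, on the randomness of the algorithm and the controller, on $g_1,\dots,g_{j-1}$, and on this episode's tag, $U$ and $z_1,\dots,z_{j-1}$. The original gate $j$ can open only if the episode enters block $j$ live with a $j$-special tag. In that case, its actions in the block are functions of $g_j+\phi_jz_j$. This vector is independent of $z_j$, because $g_j$ is uniform. By Lemma B.1(a), the gate would open with probability at most $e^{-\Lambda}$.

The real and modified processes can be coupled to agree unless a tag repeats or a gate that was forced shut would have opened. They therefore differ with probability at most $Ne^{-\Lambda}+o(1)\le1/4+o(1)$.

**Step 3: the output policy pays in some block.** Draw a test tag and the internal randomness of $\hat\pi$. Define the *virtual run* by running $\hat\pi$ with the flag held live through all $k+1$ blocks. The real test episode agrees with the virtual run for as long as it stays live. Let $\mathcal G$ be the event that the test tag did not occur in training and that some block of the virtual run is inaccurate.

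After modified training, the virtual run is independent of $g_{k+1}$. Each angle in its last block is then within $\rho_{k+1}/2$ of its target with probability $\rho_{k+1}/(2\pi)\le1/300$. By Markov's inequality, this block is accurate with probability at most $1/150$. Step 2 now gives, for real training and sufficiently many tags,
$$\Pr(\mathcal G)\ge1-\tfrac14-\tfrac1{150}-o(1)\ge\tfrac23.$$

Condition on the training data, all the $g_j$, the test tag and the virtual run, and suppose $\mathcal G$ holds. Let $j$ be the first inaccurate block. The tag is new and the virtual run sees no labels, so the tag's variables $U,z_1,\dots,z_k$ are still independent and uniform.

With probability $q_j$ we have $U\le q_j$, and then the tag is $i$-special for every $i<j$. By Lemma B.1(b), the episode passes all gates before block $j$ with probability at least $q_j(1-ke^{-\Lambda})\ge3q_j/4$. When it does, (8) shows that its time-averaged loss is at least
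$$\frac b{2T}\Big(\frac{\rho_j}6\Big)^p\ge\frac{u_j^p}{4(k+1)(300\sqrt\Lambda)^p}.$$
Since $q_ju_j^p=\lambda$ for every $j\le k+1$, the loss averaged over instances is at least
$$\frac23\cdot\frac34\cdot\frac{\lambda}{4(k+1)(300\sqrt\Lambda)^p}\ge\frac{\lambda}{720000\,(k+1)\Lambda^{p/2}}.$$
Invalid instances contribute $o(1)$ to this average. With sufficiently many tags, some valid instance therefore satisfies the stated bound. ∎

### B.2 Proof of Corollary 4.1

Use the construction above with every $\rho_j$ and $\phi_j$ divided by $\sqrt k$. Write $\psi^\circ$ for the unperturbed supervisor, and let $\psi$ carry the perturbations of all $k$ blocks. Set $\psi_i=\psi_\infty=\psi$ for all $i$.

Summing (9) over blocks gives $\|\psi-\psi^\circ\|_\beta^2\le\varepsilon^2/8$, so the same routine Fit satisfies Assumption 3.2. Step 2 is unchanged: it conditions on the perturbations before block $j$, and later blocks are not reached live in round $j$ of the modified process. Step 3 then shows that the loss measured against $\psi^\circ$ is at least $10^{-6}\lambda/((k+1)(k\Lambda)^{p/2})$ on some valid instance. Finally,
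$$\|a-\psi(s)\|^p\ge\tfrac12\|a-\psi^\circ(s)\|^p-\|\psi(s)-\psi^\circ(s)\|^p.$$
By Jensen's inequality, the last term has expected time average at most $\varepsilon^p$. ∎

### B.3 Proof of Proposition 4.1

Use the same blocks, flags and action space, without tags. At a live state of time $t$, the supervisor plays $\pm\frac12$ times the first basis vector, with an independent uniform hidden sign for each $t$. At dead states it plays $0$. An episode passes the gate after block $j\le k+1$ if at least $3/4$ of the block's actions have a first coordinate of the correct sign, counting zero as positive.

Force gate $j$ shut in round $j$. The actions in block $j$ during that round are then independent of the block's signs, because labels arrive only afterwards. By Hoeffding's inequality, each episode would pass with probability at most $e^{-b/8}$. The same holds for the test episode at gate $k+1$.

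By the coupling of Step 2, with probability at least $1-(N+1)e^{-b/8}\ge1/2$ the real test episode fails some gate while live. More than $b/4$ of its actions are then at distance at least $1/2$ from the supervisor's action. The loss averaged over instances is therefore at least
$$\frac12\cdot\frac b{4T}\cdot\frac14\ge\frac1{64(k+1)}.\qquad∎$$

## C Evaluating the Rate

### C.1 Proof of Corollary 4.2

For $p=2$ and $\lambda\ge\Delta$, the recursion gives $q_{k+1}=(\Delta/\lambda)^k$. For $p=1$ and $\lambda\ge\sqrt\Delta$, it gives $q_{k+1}=(\Delta/\lambda^2)^{2^k-1}$. Solving $q_{k+1}=\lambda$ yields the stated values, which lie in these ranges. Equivalently,
$$\lambda_k=\sqrt\Delta\cdot2^{\kappa/(2^{k+2}-2)}\quad(p=1),\qquad\lambda_k=\Delta\cdot2^{\kappa/(k+1)}\quad(p=2).$$
The stated choices of $k$ give $\lambda_k\le2\Delta^{p/2}$, and Theorem 4.1 applies.

For the converse we may assume $k\le\kappa$, so that $\Lambda=O(\kappa)$. Theorem 4.2 then forces $\lambda_k\le\kappa^{O(1)}\Delta^{p/2}$. For $p=1$ this means $\kappa/2^{k+2}=O(\log\kappa)$, and for $p=2$ it means $\kappa/(k+1)=O(\log\kappa)$. Both claims follow. ∎

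### C.2 Proof of Corollary 4.3

For $p=2$ we have $q_{k+1}=\prod_j\min\{1,\Delta_j/\lambda\}$. Because $\Delta_j$ is nonincreasing, this product equals $\min_r\lambda^{-r}\Delta_{k-r+1}\cdots\Delta_k$. The equation $q_{k+1}=\lambda$ therefore says that $\lambda^{r+1}\le\Delta_{k-r+1}\cdots\Delta_k$ for all $r$, with equality for some $r$. This is the stated formula.

When $\Delta_j=c^j$, the exponent of $c$ in the $r$th term is
$$k-\frac{k+1}{r+1}-\frac{r+1}2+\frac32.$$
Its maximum over integers $0\le r\le k$ is $k-\sqrt{2k}+O(1)$. ∎
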